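\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\angles}[1]{\langle #1 \rangle}

\begin{document}

\title{On Decentralized Nonsmooth Optimization in Normed Spaces: Communication Complexity and the UMD Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decentralized Nonsmooth Optimization in Normed Spaces}
\institute{}
\maketitle

\begin{abstract}
The nodes of a static network minimize a sum of private convex Lipschitz functions. For the Euclidean norm, the optimal error after $T$ communication rounds is of order $1/T$. We find the optimal error for an arbitrary finite-dimensional normed space $E$, with unrestricted local computation and in the high-dimensional limit, where $E$ is replaced by $\ell_p^n(E)$ with $1<p<\infty$ and $n\to\infty$. The lower bounds apply to all randomized protocols with messages of subexponential length. For two nodes that speak in turn, the optimal error equals the value of a martingale problem, and $T$ times this value tends to the UMD (unconditional martingale differences) constant of $E$. On every network we determine the error within an absolute constant factor, once $T$ is at least twice the diameter. Thus the rate $O(1/T)$ holds uniformly on the finite-dimensional subspaces of $\ell_p(X)$ if and only if the Banach space $X$ is UMD. We also give a method that attains this rate and uses only local subgradients.
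\end{abstract}

\section{Introduction}

This work asks how the geometry of a nonsmooth convex problem affects the communication needed to solve it on a network. Each node holds a Lipschitz function and talks to its neighbors, and all nodes must find an approximate minimizer of the sum.

In the Euclidean norm the answer is known. Accuracy $\eps$ takes $\Theta(1/\eps)$ communication rounds and $\Theta(1/\eps^2)$ local subgradients in the black-box model \cite{arjevani,lan,scaman}, and optimal methods exist for time-varying networks as well \cite{kovalev}. On a single machine other norms are also well studied. The rate of mirror descent is governed by martingale type \cite{pisier,srebro}, and recent papers treat feasible sets and Lipschitz conditions given by different norms \cite{bullins,loginov}.

Much less is known about communication in other norms. Primal-dual methods admit non-Euclidean proximal steps \cite{lan,rogozin}, but measuring the disagreement between nodes in the Euclidean norm can cost a power of the dimension. Area-convex regularizers remove a similar loss for box-simplex and box-spectraplex games \cite{jambulapati,sherman}. To our knowledge, there has been no criterion that says for which norms the rate $O(1/\eps)$ is possible. The following problems lead to this question.

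\noindent\textbf{Entropic problems}. Chezhegov, Rogozin and Gasnikov \cite{chezhegov} study linear models on the simplex with a nonsmooth loss and an entropy term. Their dual methods are stated to need $O(1/\sqrt\eps)$ rounds. The natural norm here is $\ell_1$, whereas their bounds contain Euclidean quantities such as $\norm{\log x^*+\mathbf 1}_2$, which grows at least like $\sqrt d$.

\noindent\textbf{Matrix and group-structured models}. Low-rank estimation uses Schatten norms, and hierarchical sparsity uses nested mixed norms. Many of these norms have a good prox-function, so one may expect the Euclidean theory to carry over. We will see that a good prox-function is not enough.

\noindent\textbf{Our contribution}. We show that communication is governed by the constant $\beta(E)$ of unconditionality of martingale differences (UMD). This is the property that characterizes the spaces on which the vector-valued Hilbert transform is bounded \cite{hytonen}. Our upper bounds hold in every finite-dimensional space $E$. The matching lower bounds hold in $\ell_p^n(E)$ for large $n$, for all randomized protocols whose messages have length subexponential in $n$. Passing to $\ell_p^n(E)$ does not change the upper bounds. Some such limit is necessary, since cutting-plane methods converge linearly in a fixed dimension.
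\begin{enumerate}
\item Let two nodes hold $1$-Lipschitz functions on the unit ball and send $T$ messages in turn. The optimal error is exactly a martingale quantity $\gamma_T(E)$, and $T\gamma_T(E)\to\beta(E)$. For the $\ell_p$-norm this limit is $\max(p-1,1/(p-1))$.
\item On any network of diameter $D$, the worst-case error after $T\ge 2D$ rounds is $LR\,\beta_K(E)/K$ within absolute constant factors. Here $K=\lfloor T/D\rfloor$, $\beta_K$ is the $K$-step UMD constant, $R$ is the radius and $L$ is the sum of the Lipschitz constants.
\item Hence UMD is necessary and sufficient for the rate $O(1/\eps)$ on the finite-dimensional subspaces of $\ell_p(X)$. The rate fails for a family of norms with uniformly strongly convex squares.
\item A second method sends two vectors per edge and round and uses only subgradients. Its error is $O(\beta DLR/T)$ plus a term of the order of the error of centralized mirror descent. For entropic problems it needs $O(\log d/\sqrt\eps)$ rounds for arbitrary Lipschitz local losses, omitting other parameters.
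\end{enumerate}
We count messages and oracle calls. We do not claim that the auxiliary functions of our methods can be evaluated efficiently for every norm.

\noindent\textbf{Sources of the techniques}. Defining a function by optimizing over martingales is Burkholder's method \cite{burkholder}. It was brought to online learning in UMD spaces in \cite{foster}. Lemma~\ref{lem:U} is a quantitative form of a theorem of Kalton, Konyagin and Vesel\'y \cite{kalton} on quadratic forms that are differences of convex functions. The function in it plays the role of Sherman's regularizer \cite{sherman}. The alternation in our methods follows Peaceman--Rachford splitting \cite{lions}, and local steps between communications follow \cite{lan,scaman}. The lower bounds use the standard round elimination argument for pointer jumping \cite{klauck,miltersen}.

\subsection{Notation}

Let $E=(\R^d,\norm\cdot)$ be a normed space with dual $E^*=(\R^d,\norm\cdot_*)$. Their unit balls are $\B$ and $\B_*$. For $z=(x,v)\in E\times E^*$ put $q(z)=\angles{v,x}$. We fix $1<p<\infty$ and let $p'=p/(p-1)$. The space $\ell_p^n(E)$ is $E^n$ with the norm $(\sum_j\norm{x^j}^p)^{1/p}$, and its dual is $\ell_{p'}^n(E^*)$. The unit simplex is $\Delta_d$. All martingales are defined on finite probability spaces, and their initial values may be random.

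\section{Problem and assumptions}

Let $\cG$ be a connected undirected graph with $m\ge2$ nodes and diameter $D$. The problem is
\begin{align}\label{eq:problem}
F^*=\min_{x\in Q}F(x),\qquad F(x)=\sum_{i=1}^m f_i(x)+\psi(x).
\end{align}
\begin{assumption}\label{as:main}
\begin{enumerate}
\item (Common part) The set $Q\subseteq R\B$ is nonempty, convex and compact. The function $\psi$ is convex and continuous on $Q$.
\item (Local functions) Each $f_i:E\to\R$ is convex and $L_i$-Lipschitz. We put $L=\sum_iL_i$.
\item (Knowledge) Only node $i$ knows $f_i$. All other data are known to every node.
\end{enumerate}
\end{assumption}
In one round each node may send a message to each neighbor. Local computation is unrestricted, and shared randomness is allowed. At the end node $i$ outputs $\hat x_i\in Q$. The \emph{error} is $\max_iF(\hat x_i)-F^*$.

The \emph{two-node problem on $Q$} is the case $m=2$, $L_1=L_2=R=1$, $\psi=0$. For it we consider \emph{alternating} protocols with $T$ messages, in which the nodes speak in turn and node~1 begins.

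\section{Martingale problem}

\subsection{UMD constants}

Let $\beta_k(E)$ be the least constant such that
\begin{align*}
\Big(\E\Big\|\sum_{t=1}^k\epsilon_t(x_t-x_{t-1})\Big\|^p\Big)^{1/p}\le\beta_k(E)\,\big(\E\norm{x_k}^p\big)^{1/p}
\end{align*}
for all $E$-valued martingales $x_0,\ldots,x_k$ and all fixed signs $\epsilon_t=\pm1$. Clearly $1\le\beta_1\le\beta_2\le\ldots$ The number $\beta(E)=\sup_k\beta_k(E)$ is the usual UMD constant with exponent $p$. The same definition applies to a Banach space $X$, which is called \emph{UMD} if $\beta(X)<\infty$. This property does not depend on $p$ \cite[Chapter 4]{hytonen}.

A \emph{pair} of length $k$ is a martingale $z_t=(x_t,v_t)$, $0\le t\le k$, in $E\times E^*$. It is \emph{normalized} if $\E\norm{x_k}^p\le1$ and $\E\norm{v_k}_*^{p'}\le1$. For a pair we write
\begin{align*}
S_t=\E\angles{v_t,x_t}=\E\angles{v_k,x_t}.
\end{align*}
Every random vector $v_k$ generates a martingale, so the duality of $L_p(E)$ and $L_{p'}(E^*)$ gives
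\begin{align}\label{eq:beta}
\beta_k(E)=\sup\Big\{\sum_{t=1}^k|S_t-S_{t-1}|:\ \text{normalized pairs of length }k\Big\}.
\end{align}

\subsection{Alternation margin}

The \emph{margin} of a pair is $\min_{t\text{ odd}}S_t-\max_{t\text{ even}}S_t$. For $T\ge1$ let
\begin{align*}
\gamma_T(E)=\sup\{\text{margin of a normalized pair of length }T\}.
\end{align*}
A normalized pair in $\ell_p^n(E)$ yields a normalized pair in $E$ with the same $S_t$: draw a uniform index $j$ at time $0$ and take $(n^{1/p}x_t^j,n^{1/p'}v_t^j)$. Conversely, a pair in $E$ can be placed in one block. Therefore
\begin{align}\label{eq:stable}
\beta_k(\ell_p^n(E))=\beta_k(E),\qquad\gamma_T(\ell_p^n(E))=\gamma_T(E).
\end{align}

\begin{lemma}\label{lem:margin}
For all $k,T\ge1$,
\begin{align*}
\frac{\beta_k(E)}{T+2k-1}\le\gamma_T(E)\le\frac{\beta_T(E)}{T}.
\end{align*}
In particular, $T\gamma_T(E)\to\beta(E)$ as $T\to\infty$.
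\end{lemma}
\begin{proof}
Each $|S_t-S_{t-1}|$ is at least the margin, so \eqref{eq:beta} gives the upper bound.

For the lower bound take a normalized pair of length $k$ and put $c_j=S_j-S_{j-1}$. We equalize its increments by a random delay. Draw a sign $\varsigma$ and an integer $u\in\{1-k,\ldots,\lceil T/2\rceil-1\}$ uniformly, independently of each other and of the pair. Both are known from the start. The number of choices of $(\varsigma,u)$ is $J\le T+2k-1$. Run the pair $(x,\varsigma v)$ on a new clock: step $j$ is made at time $2(u+j)-1$ if $\varsigma c_j\ge0$, and at time $2(u+j)$ otherwise. Between these times the process does not move. Its restriction to times $0,\ldots,T$ is a pair, which is normalized by Jensen's inequality.

Let $1\le t\le T$ and $c_j\ne0$. Exactly one choice of $(\varsigma,u)$ puts step $j$ at time $t$, namely $u=\lceil t/2\rceil-j$ and $\varsigma c_j=(-1)^{t+1}|c_j|$. Hence the new pair has increments
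\begin{align*}
S_t-S_{t-1}=\frac{(-1)^{t+1}}{J}\sum_{j=1}^k|c_j|,
\end{align*}
and its margin is $J^{-1}\sum_j|c_j|$. It remains to use \eqref{eq:beta}. \qed
\end{proof}

\section{Algorithms and Complexities}

\subsection{Alternating conjugate method}

We first describe a method for two parties. Let $\cX$ and $\cK=-\cK$ be convex compact sets in dual spaces, and let $Z=\cX\times\cK$. Party $i\in\{1,2\}$ holds a convex function $\phi_i$ that has a subgradient in $\cK$ at every point of $\cX$. Put $\phi_i^*(g)=\max_{x\in\cX}(\angles{g,x}-\phi_i(x))$.

A \emph{scheme of value $c$} on $Z$ consists of weights $w_0,\ldots,w_T\ge0$ and bounded convex functions $r_{-1},\ldots,r_T$ on $Z$ such that
\begin{gather}
\sum_{t\text{ even}}w_t=\sum_{t\text{ odd}}w_t=1,\label{eq:weights}\\
r_T=0,\qquad r_{t-1}\le r_t+(-1)^tw_tq\quad(0\le t\le T),\qquad r_{-1}\ge-c.\label{eq:scheme}
\end{gather}
The method uses the conjugate functions
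\begin{align*}
\Psi_t(a,b)=\sup_{(x,v)\in Z}\big(\angles{a,x}+\angles{v,b}-r_t(x,v)\big).
\end{align*}

\begin{algorithm}[H]
\caption{Alternating conjugate method}\label{alg:alt}
\begin{algorithmic}[1]
\REQUIRE A scheme on $Z$. Put $a=0$, $b=0$.
\FOR{$t=0,\ldots,T$}
\STATE Let $i=1$ if $t$ is even and $i=2$ otherwise. Party $i$ finds $(y_t,g_t)\in Z$ minimizing
$$w_t\big(\phi_i(y)+\phi_i^*(g)\big)+\Psi_t\big(a-w_tg,\ b-(-1)^tw_ty\big).$$
\STATE It sets $a\leftarrow a-w_tg_t$ and $b\leftarrow b-(-1)^tw_ty_t$. If $t<T$, it sends $(a,b)$.
\ENDFOR
\STATE Party 1 outputs $\bar y_1=\sum_{t\text{ even}}w_ty_t$, and party 2 outputs $\bar y_2=\sum_{t\text{ odd}}w_ty_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:main} hold in a finite-dimensional space $E$.
\begin{enumerate}
\item[(a)] For every $T\ge1$, the two-node problem has a deterministic alternating protocol with $T$ messages of two vectors each and error at most $\gamma_T(E)$.
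\item[(b)] Let $T\ge2D$ and $K=\lfloor T/D\rfloor$. Problem \eqref{eq:problem} has a deterministic protocol with $T$ rounds, at most $2m$ vectors per message, and error at most
\begin{align*}
LR\,\gamma_{K-1}(E)\le\frac{2LR\,\beta_K(E)}{K}.
\end{align*}
\end{enumerate}
In both cases, for $0<\delta\le1/2$ each vector can be encoded in $O(d\log(T/\delta))$ bits at an additional error of $\delta LR$.
\end{theorem}

The proof rests on two lemmas. The first constructs a scheme.

\begin{lemma}\label{lem:scheme}
There is a scheme of value $\gamma_T(E)$ on $Z=\B\times\B_*$.
\end{lemma}
\begin{proof}
The vectors $(S_0,\ldots,S_T)$ of normalized pairs form a bounded set. It is convex, because a coin tossed at time $0$ can choose between two pairs. The margin is the minimum of $-\sum_t(-1)^tw_tS_t$ over nonnegative weights satisfying \eqref{eq:weights}. By the minimax theorem there are such weights for which
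\begin{align}\label{eq:w}
\sum_{t=0}^T(-1)^tw_tS_t\ge-\gamma_T(E)\quad\text{for every normalized pair}.
\end{align}
Put $r_T=0$. For $t<T$ let $r_t(z)$ be the infimum of $\sum_{j>t}(-1)^jw_j\E q(z_j)$ over $Z$-valued martingales $z_{t+1},\ldots,z_T$ with mean $z$. This function is bounded, and it is convex by the same mixing argument. Restricting the infimum for $r_{t-1}(z)$ to martingales with $z_t=z$ gives the middle inequality in \eqref{eq:scheme}. The last one follows from \eqref{eq:w}, since $Z$-valued pairs are normalized. \qed
\end{proof}

\begin{lemma}\label{lem:alt}
With a scheme of value $c$, both outputs of Algorithm~\ref{alg:alt} minimize $\phi_1+\phi_2$ on $\cX$ with error at most $c$.
\end{lemma}
\begin{proof}
The minimum in step $t$ is $\min_{(y,g)\in Z}\sup_{(x,v)\in Z}$ of
\begin{align*}
w_t\big(\phi_i(y)+\phi_i^*(g)\big)+\angles{a-w_tg,x}+\angles{v,b-(-1)^tw_ty}-r_t(x,v).
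\end{align*}
This expression is convex and continuous in $(y,g)$, which ranges over a compact set, and it is concave in $(x,v)$. So the minimum and the supremum may be exchanged \cite{fan}. Given $(x,v)$, take $y=x$ and a subgradient $g\in\cK$ of $\phi_i$ at $x$. Then $\phi_i(y)+\phi_i^*(g)=\angles{g,x}$, and the expression becomes
\begin{align*}
\angles{a,x}+\angles{v,b}-r_t(x,v)-(-1)^tw_t\angles{v,x}.
\end{align*}
By \eqref{eq:scheme} this is at most $\Psi_{t-1}(a,b)$. Thus, with $(a^+,b^+)$ the updated state,
\begin{align*}
w_t\big(\phi_i(y_t)+\phi_i^*(g_t)\big)+\Psi_t(a^+,b^+)\le\Psi_{t-1}(a,b).
\end{align*}
Sum over $t$ and apply Jensen's inequality. Let $\bar g_1,\bar g_2$ be the weighted averages of the $g_t$ over even and odd $t$. Since $r_T=0$ and $\Psi_{-1}(0,0)\le c$, we obtain
\begin{align*}
\Big[\phi_1(\bar y_1)+\phi_2(\bar y_2)&+\max_{v\in\cK}\angles{v,\bar y_2-\bar y_1}\Big]\\
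&+\Big[\phi_1^*(\bar g_1)+\phi_2^*(\bar g_2)+\max_{x\in\cX}\angles{-\bar g_1-\bar g_2,x}\Big]\le c.
\end{align*}
The first bracket is at least $(\phi_1+\phi_2)(\bar y_i)$ for $i=1,2$, because both functions have subgradients in the symmetric set $\cK$. The second is at least $-\min_{\cX}(\phi_1+\phi_2)$, as one sees by evaluating its three maxima at a minimizer. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
A scheme remains a scheme when $\cX$ is replaced by a convex compact subset. So (a) follows from Lemmas~\ref{lem:scheme} and~\ref{lem:alt}.

For (b), rescale so that $R=1$ and omit the blocks with $L_i=0$. Let $\cX=\prod_iQ$ and $\cK=\prod_iL_i\B_*$. The functions $\sum_iL_ir_t(x_i,v_i/L_i)$, built from Lemma~\ref{lem:scheme} with $K-1$ messages, form a scheme of value $L\gamma_{K-1}(E)$. Apply Algorithm~\ref{alg:alt} to
\begin{align*}
\phi_1(\mathbf x)=\sum_if_i(x_i),\qquad\phi_2(\mathbf x)=\min_{x\in Q}\Big(\psi(x)+\sum_iL_i\norm{x-x_i}\Big).
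\end{align*}
Both functions are convex and $L_i$-Lipschitz in block $i$, and $\min(\phi_1+\phi_2)\le F^*$. The step of party~1 separates over the blocks, so node $i$ computes block $i$. One fixed node acts as party~2. Each message of the algorithm is delivered in $D$ rounds. Party~2 finally takes a point $\hat x$ attaining the minimum in $\phi_2(\bar{\mathbf y}_2)$. Then
\begin{align*}
F(\hat x)\le(\phi_1+\phi_2)(\bar{\mathbf y}_2)\le F^*+L\gamma_{K-1}(E).
\end{align*}
Broadcasting $\hat x$ takes $D$ more rounds, for a total of $KD\le T$. Lemma~\ref{lem:margin} bounds $\gamma_{K-1}$.

It remains to consider rounding. In block $i$ the vectors $a_i/L_i$ and $b_i$ have norm $O(1)$. Rounding them to a $\delta'$-net costs $O(d\log(1/\delta'))$ bits and changes any $\Psi_t$ by at most $2L_i\delta'$. The same bound applies to the effect of each rounding on the final state. So the error grows by $O(TL\delta')$. If the broadcast point is rounded to $\tilde x$, the nodes output a minimizer of $\psi(y)+L\norm{y-\tilde x}$ on $Q$, whose objective value is at most $F(\hat x)+2L\norm{\hat x-\tilde x}$. Take $\delta'$ to be a small multiple of $\delta/T$. \qed
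\end{proof}

\subsection{Local subgradient method}

Algorithm~\ref{alg:alt} uses conjugates of the local functions, and on a network it sends long messages. Our second method has neither drawback. It needs a prox-function.

\begin{assumption}\label{as:prox}
We have $0\in Q$ and $L_i>0$ for all $i$. There are $s\ge2$, $\rho>0$ and a convex function $\omega:E\to[0,\infty)$ with $\omega(0)=0$ and $\omega\le\rho^s/s$ on $Q$, such that
\begin{align*}
\omega(y)\ge\omega(x)+\angles{\xi,y-x}+\tfrac1s\norm{y-x}^s\qquad(x,y\in Q,\ \xi\in\partial\omega(x)).
\end{align*}
\end{assumption}

Fix a breadth-first spanning tree with root $o$. In this subsection all edges are tree edges. Let $\sigma_i=(-1)^{\operatorname{depth}(i)}$, and let $L_e$ be the sum of the $L_i$ over the nodes below the edge $e$. Then $\sum_eL_e\le DL$. Put $\psi_o=\psi$ and $\psi_i=0$ for $i\ne o$, all extended by $+\infty$ outside $Q$. With the function $U$ of Lemma~\ref{lem:U} below, define the convex functions
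\begin{align*}
\Phi_{e,\alpha}(x,v)=RL_e\,U(x/R,v/L_e)-\alpha\angles{v,x},\qquad|\alpha|\le1.
\end{align*}
Choose an even $T\ge2$ and an integer $M\ge1$, and set
\begin{align*}
N=MT/2,\qquad h=2/M,\qquad\tau=\rho N^{-1/s},\qquad\kappa_i=2hL_i\tau^{1-s}.
\end{align*}

Node $i$ stores $x_i\in Q$ and $\eta_i\in\kappa_i\partial\omega(x_i)$. Edge $e$ carries two vectors $a_e,b_e$. In a \emph{local step}, node $i$ queries $g\in\partial f_i(x_i)$ and puts $\alpha^+=\alpha+\sigma_ih$. It then finds $x_i^+\in Q$, $\eta_i^+$ and $(v_e,a_e^+,b_e^+)_{e\ni i}$ such that
\begin{gather}
b_e^+=b_e-\sigma_ihx_i^+,\qquad\eta_i^+\in\kappa_i\partial\omega(x_i^+),\label{eq:s1}\\
(x_i^+,v_e)\ \text{minimizes}\ \Phi_{e,\alpha^+}(x,v)-\angles{a_e^+,x}-\angles{v,b_e^+}\ \text{on }Q\times L_e\B_*,\label{eq:s2}\\
\eta_i-\eta_i^++\sum_{e\ni i}(a_e-a_e^+)-hg\in h\,\partial\psi_i(x_i^+).\label{eq:s3}
\end{gather}
This step involves $f_i$ only through $g$.

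\begin{algorithm}[H]
\caption{Local subgradient method}\label{alg:local}
\begin{algorithmic}[1]
\REQUIRE Put $\alpha=-1$, and set all $x_i,\eta_i,a_e,b_e$ to zero.
\FOR{$t=0,\ldots,T-1$}
\FOR{$k=1,\ldots,M$}
\STATE Each node with $\sigma_i=(-1)^t$ makes a local step \eqref{eq:s1}--\eqref{eq:s3}.
\STATE $\alpha\leftarrow\alpha+(-1)^th$.
\ENDFOR
\STATE Each of these nodes sends $(a_e,b_e)$ along each incident edge $e$.
\ENDFOR
\STATE The root broadcasts the average $\bar x_o$ of its $N$ points $x_o^+$.
\end{algorithmic}
\end{algorithm}

Every edge has exactly one active endpoint at any time, and $\alpha$ moves back and forth between $-1$ and $1$.

\begin{theorem}\label{thm:local}
Under Assumptions~\ref{as:main} and~\ref{as:prox}, Algorithm~\ref{alg:local} uses at most $T+D$ rounds and $N=MT/2$ subgradients per node, and
\begin{align*}
F(\bar x_o)-F^*\le\frac{(\beta(E)+1)DLR}{T}+\frac{2L\rho}{N^{1/s}}.
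\end{align*}
\end{theorem}

The second term is of the same order as the guarantee of mirror descent on one machine \cite{nemirovski}. We begin the analysis by constructing $U$.

\begin{lemma}\label{lem:U}
There is a function $U:E\times E^*\to\R$ such that $U-\alpha q$ is convex and nonnegative for all $|\alpha|\le1$, and
\begin{align*}
U(x,v)\le W(x,v):=\beta(E)\Big(\frac{\norm x^p}{p}+\frac{\norm v_*^{p'}}{p'}\Big).
\end{align*}
\end{lemma}
\begin{proof}
Let $U(z)$ be the infimum of $\E W(z_k)-\sum_{t=1}^k|S_t-S_{t-1}|$ over all pairs of any length $k\ge0$ with $z_0=z$. Taking $k=0$ gives $U\le W$. By \eqref{eq:beta}, homogeneity and Young's inequality, $U\ge0$.

Let $z=\lambda z'+(1-\lambda)z''$ with $0<\lambda<1$, and take pairs that start at $z'$ and $z''$. Form a pair that first jumps from $z$ to $z'$ or $z''$. It then runs the first pair while the second branch waits, and afterwards runs the second pair while the first branch waits. This shows that
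\begin{align*}
U(z)\le\lambda U(z')+(1-\lambda)U(z'')-\big|\lambda q(z')+(1-\lambda)q(z'')-q(z)\big|.
\end{align*}
Hence $U-\alpha q$ is convex for $|\alpha|\le1$. It is even and vanishes at $0$, so it is nonnegative. \qed
\end{proof}

\begin{lemma}\label{lem:exist}
System \eqref{eq:s1}--\eqref{eq:s3} has a solution.
\end{lemma}
\begin{proof}
For $y\in Q$, minimize the continuous convex function
\begin{align*}
h\psi_i(x)+\kappa_i\omega(x)&+\Big\langle hg-\eta_i-\sum_{e\ni i}a_e,\,x\Big\rangle\\
&+\sum_{e\ni i}\big(\Phi_{e,\alpha^+}(x,v_e)-\angles{v_e,b_e-\sigma_ihy}\big)
\end{align*}
over $x\in Q$ and $v_e\in L_e\B_*$. Let $\Gamma(y)$ be the set of $x$-components of the minimizers. The map $\Gamma$ has nonempty convex values and a closed graph. By Kakutani's theorem there is a point $x_i^+\in\Gamma(x_i^+)$. The functions $\omega$ and $\Phi_{e,\alpha^+}$ are convex and finite everywhere, so the sum rule applies to the optimality condition. It gives $\eta_i^+\in\kappa_i\partial\omega(x_i^+)$ and subgradients $(a_e^+,\tilde b_e)$ of $\Phi_{e,\alpha^+}$ at $(x_i^+,v_e)$ such that \eqref{eq:s3} holds and $b_e^+-\tilde b_e$ is in the normal cone of $L_e\B_*$ at $v_e$. This implies \eqref{eq:s2}. \qed
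\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:local}}
\begin{proof}
Fix a minimizer $x^*$ and arbitrary vectors $u_e\in L_e\B_*$. For the current state put $H_e(x,v)=\Phi_{e,\alpha}(x,v)-\angles{a_e,x}-\angles{v,b_e}$ and
\begin{align*}
P_e&=H_e(x^*,u_e)-\min_{Q\times L_e\B_*}H_e,\\
P_i&=\kappa_i\omega(x^*)-\kappa_i\omega(x_i)-\angles{\eta_i,x^*-x_i}.
\end{align*}
These numbers are nonnegative. Initially $P_i\le\kappa_i\rho^s/s$, and $P_e\le(\beta(E)+1)RL_e$ by Lemma~\ref{lem:U}.

Consider a local step of node $i$. For $e\ni i$, equation \eqref{eq:s1} gives
\begin{align*}
H_e^+(x,v)-H_e(x,v)=\angles{a_e-a_e^+,x}+\sigma_ih\angles{v,x_i^+-x}.
\end{align*}
By \eqref{eq:s2} we have $P_e^+=H_e^+(x^*,u_e)-H_e^+(x_i^+,v_e)$, while $P_e\ge H_e(x^*,u_e)-H_e(x_i^+,v_e)$. Therefore
\begin{align*}
P_e^+-P_e\le\angles{a_e-a_e^+,x^*-x_i^+}+\sigma_ih\angles{u_e,x_i^+-x^*}.
\end{align*}
With $\zeta=\norm{x_i^+-x_i}$, Assumption~\ref{as:prox} gives
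\begin{align*}
P_i^+-P_i\le\angles{\eta_i-\eta_i^+,x^*-x_i^+}-\kappa_i\zeta^s/s.
\end{align*}
Add these inequalities and use \eqref{eq:s3}. By convexity and the Lipschitz condition,
\begin{align*}
\angles{g,x^*-x_i^+}\le f_i(x^*)-f_i(x_i^+)+2L_i\zeta.
\end{align*}
By Young's inequality, $2hL_i\zeta-\kappa_i\zeta^s/s\le2hL_i\tau(1-1/s)$. Write $F_i=f_i+\psi_i$. The step changes $\sum_eP_e+\sum_iP_i$ by at most
\begin{align*}
h\Big[F_i(x^*)-F_i(x_i^+)+\sigma_i\sum_{e\ni i}\angles{u_e,x_i^+-x^*}+2L_i\tau(1-1/s)\Big].
\end{align*}
Sum over the $N$ steps of every node and divide by $hN=T$. The terms $\angles{u_e,x^*}$ cancel, since the endpoints of an edge have opposite signs. Let $\bar x_i$ be the average of the points $x_i^+$. Jensen's inequality and $\sum_i\kappa_i\rho^s/(sT)=2L\tau/s$ give
\begin{align*}
\sum_iF_i(\bar x_i)-F^*-\sum_{e=\{i,j\}}\angles{u_e,\sigma_i\bar x_i+\sigma_j\bar x_j}\le\frac{(\beta(E)+1)DLR}{T}+2L\tau.
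\end{align*}
The iterates do not depend on the $u_e$. We may thus choose $u_e$ so that its term on the left contributes $L_e\norm{\bar x_i-\bar x_j}$. The triangle inequality along the paths to the root gives
\begin{align*}
\sum_{e=\{i,j\}}L_e\norm{\bar x_i-\bar x_j}\ge\sum_iL_i\norm{\bar x_i-\bar x_o}\ge\sum_i\big(f_i(\bar x_o)-f_i(\bar x_i)\big).
\end{align*}
So the left side is at least $F(\bar x_o)-F^*$. \qed
\end{proof}

\section{Lower bounds}

By \eqref{eq:stable}, the error bounds of Theorem~\ref{thm:upper} are the same for $E$ and for $\ell_p^n(E)$. For large $n$ we now match them, even when exponentially long messages are allowed.

\begin{theorem}\label{thm:lower}
Fix a finite-dimensional space $E$. In each case below there is $c>0$, independent of $n$, such that the following holds for all large $n$. Every randomized protocol in $\ell_p^n(E)$ with messages of at most $e^{cn}$ bits has, on some instance and with probability at least $9/10$, an error larger than the stated value.
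\begin{enumerate}
\item[(a)] For the two-node problem on the unit ball with $T\ge1$ alternating messages, the value is $\gamma_T(E)-\delta$, for any fixed $\delta>0$.
\item[(b)] For a fixed graph $\cG$ and $T\ge2D$ rounds, the value is $LR\,\beta_K(E)/(8K)$, where $K=\lfloor T/D\rfloor$. Here $Q$ is the ball of radius $R$, $\psi=0$, two nodes at distance $D$ have $L_i=L/2$, and the other local functions vanish.
\end{enumerate}
\end{theorem}

We use a game on the complete tree of depth $T$ with $B\ge2$ children per internal vertex. Every internal vertex has a pointer to one of its children, and every leaf has a bit. One player knows these data at even depths and the other at odd depths. Following the pointers from the root leads to the \emph{true leaf}. The players send $T$ messages in turn, starting with the player who does not own the root. Then the player who does not own the leaves guesses the bit of the true leaf. For $T\ge1$ this is the receiver of the last message. We include the proof of the following standard bound.

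\begin{lemma}\label{lem:pointer}
If the pointers and bits are independent and uniform, and each message has $\ell$ bits, then the guess is correct with probability at most $1/2+T\sqrt{\ell/B}$.
\end{lemma}
\begin{proof}
For $T=0$ the probability is $1/2$. Let $T\ge1$. By averaging we may assume that the protocol is deterministic. The input of the first speaker consists of independent parts $A_1,\ldots,A_B$, one for each subtree of the root. Hence the first message $Y$ satisfies $\sum_jI(Y;A_j)\le\ell$. Let $J$ be the pointer at the root.

The players can now play the game of depth $T-1$ as follows. They draw $J$ and $Y$ with shared randomness and place their inputs in subtree $J$. The first speaker draws the other $A_j$ conditionally on $(Y,A_J)$, or arbitrarily if this value has probability zero. The other player draws the remaining data independently. They continue the protocol from its second message. By Pinsker's inequality, the total variation distance from a true execution is at most
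\begin{align*}
\frac1B\sum_{j=1}^B\sqrt{I(Y;A_j)/2}\le\sqrt{\ell/B}.
\end{align*}
The new first speaker does not own the root of the subtree, so induction applies. \qed
\end{proof}

For leaves $\lambda,\mu$, let $|\lambda\wedge\mu|$ be the depth of their last common vertex, so that $|\lambda\wedge\lambda|=T$. A \emph{tree of margin $\gamma>0$ in $Q\subseteq\B$} assigns vectors $X_\lambda\in Q$ and $V_\lambda\in\B_*$ to the leaves so that, for some number $u$,
\begin{align*}
\angles{V_\mu,X_\lambda}\le u\ \text{ if }|\lambda\wedge\mu|\text{ is even},\qquad
\angles{V_\mu,X_\lambda}\ge u+\gamma\ \text{ if }|\lambda\wedge\mu|\text{ is odd}.
\end{align*}

\begin{lemma}\label{lem:tree}
Suppose that $Q\subseteq\B\subset\R^d$ contains a tree of depth $T\ge1$ and margin $\gamma$, and let $0<\delta<1$. Every alternating protocol for the two-node problem on $Q$ with $T$ messages of at most $\ell$ bits has an instance on which
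\begin{align*}
\Pr(\text{error}\le\gamma-\delta)\le2T\sqrt{\ell'/B},\qquad\ell'=\ell+O(d\log(2/\delta)).
\end{align*}
\end{lemma}
\begin{proof}
Let node~1 own the odd depths and node~2 the even depths. Let $\Lambda_i$ consist of the leaves whose paths follow the pointers at all internal vertices owned by node $i$. If node $i$ owns the leaves, keep in $\Lambda_i$ only those with bit $1$. Define the convex $1$-Lipschitz functions
\begin{align*}
f_1(x)=\max\Big(-1,\max_{\mu\in\Lambda_1}\angles{V_\mu,x}\Big),\qquad
f_2(x)=\max\Big(-1,\max_{\mu\in\Lambda_2}\angles{-V_\mu,x}\Big).
\end{align*}
Let $\lambda$ be the true leaf. If its bit is $1$, then $\lambda\in\Lambda_1\cap\Lambda_2$, and $F\ge0$ everywhere.

Suppose that its bit is $0$, and let $\mu\in\Lambda_1$. If $\mu\ne\lambda$, then its path leaves the true path at a vertex of node~2. If $\mu=\lambda$, then node~2 owns the leaves. In both cases $|\lambda\wedge\mu|$ is even. Likewise, $|\lambda\wedge\mu|$ is odd for $\mu\in\Lambda_2$. Both parities occur in the tree, so $u\ge-1$ and $u+\gamma\le1$. Therefore
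\begin{align*}
F^*\le F(X_\lambda)\le u-(u+\gamma)=-\gamma.
\end{align*}

The sender of the last message already knows its own output $\hat x$. It appends a nearby point of a $\delta/9$-net of $Q$ and the value of its function there, within $\delta/9$. This takes $O(d\log(2/\delta))$ bits. The receiver then knows $F(\hat x)$ within $\delta/3$, and guesses $0$ exactly when its estimate is below $-\delta/2$. The guess is always correct when the bit is $1$. When the bit is $0$, it is correct if the error is at most $\gamma-\delta$. So if this event has probability at least $\pi$ on every instance, the game is won with probability at least $(1+\pi)/2$. Now apply Lemma~\ref{lem:pointer}. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
(a) We may assume $\delta<\min(1,\gamma_T(E))$. Take a normalized pair of length $T$ with margin larger than $\gamma_T(E)-\delta/4$. After a slight scaling, both of its moments are strictly less than $1$. Let $(\cF_t)$ be its filtration.

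Label the root of the tree with a random atom of $\cF_0$. Label the children of each vertex of depth $t$ with independent atoms of $\cF_{t+1}$, drawn conditionally on the atom of that vertex. The atom at a leaf $\lambda$ determines $(x_\lambda,v_\lambda)$, which has the law of $(x_T,v_T)$. If $t=|\lambda\wedge\mu|<T$, then, given the atom at the last common vertex, $x_\lambda$ and $v_\mu$ are independent with means $x_t$ and $v_t$. Thus for all leaves
\begin{align}\label{eq:overlap}
\E\angles{v_\mu,x_\lambda}=S_{|\lambda\wedge\mu|}.
\end{align}
Take $n$ independent labelings, indexed by $j$, and put
\begin{align*}
X_\lambda=n^{-1/p}(x_\lambda^j)_{j\le n},\qquad V_\lambda=n^{-1/p'}(v_\lambda^j)_{j\le n}.
\end{align*}
Each of $\norm{X_\lambda}^p$, $\norm{V_\lambda}_*^{p'}$ and $\angles{V_\mu,X_\lambda}$ is an average of $n$ independent variables with a bound that does not depend on $B$ or $n$. Consider the events that a norm exceeds $1$, or that a scalar product is farther than $\delta/8$ from \eqref{eq:overlap}. By Hoeffding's inequality each has probability at most $2e^{-c_1n}$, where $c_1>0$ does not depend on $B$ or $n$. There are at most $3B^{2T}$ such events. For $B=\lfloor e^{c_1n/(4T)}\rfloor$ and large $n$, some outcome avoids them all. It gives a tree of margin $\gamma_T(E)-\delta/2$ in the unit ball of $\ell_p^n(E)$. Apply Lemma~\ref{lem:tree} with $\delta/2$ and $c=c_1/(8T)$. Its probability bound tends to zero.

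(b) Let two players simulate the two distant nodes. Divide the rounds into $K'=\lceil T/D\rceil\le K+1$ blocks of at most $D$ rounds. What one distant node sends during a block cannot affect what the other sends during the same block. The remaining nodes have no private input. So a player who knows the earlier blocks can compute all messages of its node in the next block.

The players can therefore simulate the protocol with $K'+1\le K+2$ alternating messages. Message $k$ lists what the sender's node transmits in blocks $k-1$ and $k$, when these exist. The message length grows by a factor independent of $n$. By (a) and scaling, the error exceeds any fixed number below $\frac12LR\,\gamma_{K+2}(E)$. Since $K\ge2$, Lemma~\ref{lem:margin} gives
\begin{align*}
\frac12\gamma_{K+2}(E)\ge\frac{\beta_K(E)}{2(3K+1)}>\frac{\beta_K(E)}{8K},
\end{align*}
which completes the proof. \qed
\end{proof}

\section{Consequences}

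\subsection{When the Euclidean rate holds}

Theorems~\ref{thm:upper}(a) and~\ref{thm:lower}(a) and Lemma~\ref{lem:margin} give the following statement. Its last sentence uses Burkholder's theorem that $\beta(\R)=\max(p,p')-1$ \cite{burkholder}.

\begin{corollary}
Consider the two-node problem on the unit ball of $\ell_p^n(E)$ with $T$ alternating messages of $n^2$ bits. Let $\mathcal E_{T,n}$ be the infimum of the errors that can be guaranteed with probability $1/2$ on every instance. Then
\begin{align*}
\lim_{n\to\infty}\mathcal E_{T,n}=\gamma_T(E),\qquad\lim_{T\to\infty}\lim_{n\to\infty}T\,\mathcal E_{T,n}=\beta(E).
\end{align*}
For the $\ell_p$-norm on $\R^n$ the second limit is $\max(p-1,1/(p-1))$.
\end{corollary}

\begin{corollary}\label{cor:iff}
A real Banach space $X$ is UMD if and only if there is a constant $C$ with the following property. For every graph and every $T\ge2D$, problem \eqref{eq:problem} in every finite-dimensional subspace of $\ell_p(X)$ can be solved in $T$ rounds with error at most $CDLR/T$, using messages of length polynomial in the dimension. The polynomial may depend on the graph and on $T$.
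\end{corollary}
\begin{proof}
Summing the defining inequality over blocks shows that every subspace of $\ell_p(X)$ has UMD constant at most $\beta(X)$. So Theorem~\ref{thm:upper}(b) gives the forward implication. Conversely, Theorem~\ref{thm:lower}(b) for a single edge gives $\beta_K(E)\le8C$ for all $K\ge2$ and all finite-dimensional $E\subseteq X$. Our martingales have finite range, so $\beta(X)\le8C$. \qed
\end{proof}

The spaces $\ell_p$, $\ell_p(\ell_r)$ and the Schatten classes $S_p$ are UMD for $1<p,r<\infty$ \cite{hytonen}. In particular, $\beta(S_p)=O(\max(p,p'))$ \cite{randrianantoanina}. On the other hand, strong convexity does not suffice.

\begin{corollary}
There is a family of finite-dimensional norms whose squares are strongly convex, each in its own norm and with a common constant, and for which the following holds. For no $C$ can the two-node problems on their unit balls all be solved with error $C/T$ for all $T$, using messages of length polynomial in the dimension.
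\end{corollary}
\begin{proof}
Take $p=2$, $E_0=\ell_2^2$ and $E_{k+1}=\ell_2^2(\ell_{3/2}^2(E_k))$. Qiu \cite{qiu} proved that $\beta(E_k)$ grows exponentially in $k$. By Theorem~\ref{thm:lower}(a) and Lemma~\ref{lem:margin}, no $C$ works for all the spaces $\ell_2^n(E_k)$. These spaces are $3/2$-convex and $2$-concave lattices with constants one. Such lattices have a modulus of convexity of power type $2$ with an absolute constant \cite[Theorem 1.f.1]{lindenstrauss}. Up to absolute constants, this is equivalent to strong convexity of the squared norm \cite{ball}. \qed
\end{proof}

\subsection{Entropy regularization}

We return to the setting of \cite{chezhegov}.

\begin{corollary}\label{cor:strong}
Let Assumption~\ref{as:main} hold with all $L_i>0$, and let $\psi$ be $\theta$-strongly convex. Suppose that $E$ has a $1$-strongly convex function $\omega$ with $0\le\omega(x)\le\Omega\norm x^2/2$. Then accuracy $\eps\le L^2/(2\theta)$ is reached with $N_{comm}$ rounds and $N_{comp}$ subgradients per node, where
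\begin{align*}
N_{comm}=O\Big(\frac{\beta(E)DL}{\sqrt{\theta\eps}}\Big),\qquad N_{comp}=O\Big(N_{comm}+\frac{\Omega L^2}{\theta\eps}\Big).
\end{align*}
\end{corollary}
\begin{proof}
The minimizer of $\psi$ has error at most $\max_{r\ge0}(Lr-\theta r^2/2)=L^2/(2\theta)=:\eps_0$. Let $\eps_j=2^{-j}\eps_0$. A point with error at most $\eps_j$ is within $R_j=\sqrt{2\eps_j/\theta}$ of the solution. Move the origin to this point, intersect $Q$ with $R_j\B$, and apply Theorem~\ref{thm:local} with $s=2$ and $\rho=\sqrt\Omega R_j$. Error $\eps_{j+1}$ is reached with $T_j=O(\beta(E)DL/\sqrt{\theta\eps_j})$ rounds and $O(T_j+\Omega L^2/(\theta\eps_j))$ subgradients. Sum the geometric series. \qed
\end{proof}

Let $Q=\Delta_d$ with $d\ge8$ and the $\ell_1$-norm. The function $\psi(x)=\theta\angles{x,\log x}$ is $\theta$-strongly convex by Pinsker's inequality. Take $p'=\log d$. Then $\norm x_p\le\norm x_1\le e\norm x_p$, so $\beta(\ell_1^d)\le e\log d$. The prox-function $\omega(x)=e^2\norm x_p^2/(2(p-1))$ has $\Omega\le e^2\log d$. Thus
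\begin{align*}
N_{comm}=O\Big(\frac{DL\log d}{\sqrt{\theta\eps}}\Big).
\end{align*}
This holds for all Lipschitz local losses and does not depend on $\log x^*$. It covers the $\ell_1$-loss of \cite{chezhegov}, where $f_i(x)=\frac1m\norm{A_ix-b_i}_1$ and $mL_i$ is the largest $\ell_1$-norm of a column of $A_i$. The same bound holds for $d\times d$ density matrices with the trace norm and the von Neumann entropy, by the Schatten analogues of these estimates \cite{ball,randrianantoanina} and the quantum Pinsker inequality.

\subsection{Dependence on the dimension}

Without strong convexity, Theorem~\ref{thm:upper} gives error $O(\log d/T)$ on the simplex. Lemma~\ref{lem:tree} shows that this logarithm is necessary, and that other norms require a power of $d$.

\begin{proposition}
There is an absolute constant $c>0$ such that the following holds for large $d$. Consider randomized alternating protocols for the two-node problem with $T$ messages of at most $d^{10}$ bits.
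\begin{enumerate}
\item[(a)] On $\Delta_d$ with the $\ell_1$-norm, if $T\le d^{1/7}$, the error exceeds $c\min(1,\log d/T)$.
\item[(b)] If $T\le c(d/\log d)^{1/3}$, there is a norm on $\R^d$ on whose unit ball the error exceeds $1/3$.
\end{enumerate}
Each bound holds on some instance with probability at least $9/10$.
\end{proposition}
\begin{proof}
Take $B=d^{13}$. In both cases we construct a tree and apply Lemma~\ref{lem:tree} with $\delta$ equal to one tenth of its margin.

(a) Let $k=\lfloor\frac14\log_2d\rfloor$, and let $\nu$ be the number of initial heads in $k$ fair coin tosses. For $0\le t\le k$ define
\begin{align*}
(x_t,v_t)=\big(2^t,(-1)^t/3\big)\ \text{ if }\nu\ge t,\qquad(x_t,v_t)=\big(0,(-1)^\nu\big)\ \text{ otherwise}.
\end{align*}
This is a real-valued pair with $S_t=(-1)^t/3$. The random delay of Lemma~\ref{lem:margin} turns it into a pair of length $T$ and margin $\gamma\ge2k/(3(T+2k))$. It still satisfies $0\le x_T\le2^k$, $\E x_T=1$ and $|v_T|\le1$.

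Take $d$ independent labelings as in the proof of Theorem~\ref{thm:lower}. Each average $\frac1d\sum_jx_\lambda^j$ or $\frac1d\sum_jv_\mu^jx_\lambda^j$ is within $\gamma/10$ of its mean, except with probability $2\exp(-\Omega(\sqrt d/T^2))$. Since $T^3\log B=o(\sqrt d)$, some outcome satisfies all these bounds. Let $V_\lambda=(v_\lambda^j)_j$, and let $X_\lambda$ be $(x_\lambda^j)_j$ divided by the sum of its entries. Then $\angles{V_\mu,X_\lambda}$ is within $\gamma/5$ of \eqref{eq:overlap}. This is a tree of margin $\gamma/2$ in $\Delta_d$.

(b) Give every vertex an independent uniform vector in $\{\pm1\}^d$. Let $\xi_{\lambda,t}$ be the vector at depth $t$ on the path to $\lambda$, and put
\begin{align*}
X_\lambda=\sum_{t=1}^T\xi_{\lambda,t},\qquad V_\lambda=\frac1{2d}\sum_{t=1}^T(-1)^{t+1}\xi_{\lambda,t}.
\end{align*}
The mean of $\angles{V_\mu,X_\lambda}$ is $1/2$ if $|\lambda\wedge\mu|$ is odd, and $0$ otherwise. This scalar product is an average of $d$ independent variables with subexponential norm $O(T)$. By Bernstein's inequality it is within $1/20$ of its mean, except with probability $2\exp(-\Omega(d/T^2))$. For small $c$, some outcome satisfies all $B^{2T}$ bounds. In the norm
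\begin{align*}
\norm x=\max\Big(\norm x_\infty/T,\ \max_\mu|\angles{V_\mu,x}|\Big)
\end{align*}
we have $\norm{X_\lambda}\le1$ and $\norm{V_\lambda}_*\le1$. This is a tree of margin $2/5$. \qed
\end{proof}

\section{Conclusion}

We identified the property of a norm that determines the communication complexity of decentralized nonsmooth convex optimization in high dimension. One martingale problem gives both bounds. Its value functions define an optimal protocol, and its near-optimal martingales define hard instances. The UMD constant is the exact asymptotic constant for two nodes, and it gives the asymptotic error on every static network within an absolute factor. It remains open to find efficiently computable versions of $U$ for broad classes of norms, to treat time-varying networks, and to determine the complexity in a given space without passing to $\ell_p^n(E)$.

\end{document}
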